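# Sharp Step-Size Exponents for Forward-Backward Iterations on Closed Invariant Sets in $q$-Uniformly Smooth Banach Spaces, $1<q<2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forward-backward splitting in a $q$-uniformly smooth Banach space with smoothness coefficient $\kappa$ is usually analyzed for steps of order $\kappa^{-1/(q-1)}$. We determine how far this exponent can be lowered for $1<q<2$, with constant steps and no errors, when the forward operator is inverse strongly accretive of order $q$ on a closed invariant set containing a solution. For a general $m$-accretive backward operator, it cannot be lowered. When the backward operator is zero, the optimal exponent is an explicit number $\gamma(q)<1$. It equals $1/(2q-1)$ for $q\le 3/2$, and its formula changes at each of the points $1+\cos(\pi/n)$, $n\ge3$. Our bounds match up to constants depending on $q$, and up to a logarithm at those points. For the longer steps we prove asymptotic regularity, and weak convergence if the set is convex and the space is uniformly convex. The matching counterexamples are periodic orbits in finite invariant sets. No optimality is claimed for convex domains.

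## 1. Introduction

The forward-backward method [1, 2] solves the inclusion $0\in Ax+Bx$ by alternating an explicit step for $A$ with an implicit step for $B$:
$$x_{n+1}=(I+rB)^{-1}(x_n-rAx_n).\tag{1.1}$$
López, Martín-Márquez, Wang, and Xu [3] studied it in a uniformly convex and $q$-uniformly smooth Banach space $X$. They took $B$ to be $m$-accretive and $A$ to be $\alpha$-inverse strongly accretive ($\alpha$-isa) of order $q$, that is,
$$\langle J(x-y),Ax-Ay\rangle\ge\alpha\|Ax-Ay\|^q,\tag{1.2}$$
where $J$ is the duality mapping of order $q$. Their weak and strong convergence theorems require
$$r<(\alpha q/\kappa_q)^{1/(q-1)},\tag{1.3}$$
where $\kappa_q$ is the best constant in Xu's smoothness inequality [4].

Restrictions of this form appear in the work of Aoyama, Iiduka, and Takahashi [5] for $q=2$, in that of Zhang and Su [6] on strict pseudocontractions, and in many later papers, for example [7–9]. They serve to make $I-rA$ nonexpansive. Davydov et al. [10] obtain nonexpansivity by another route for weighted $\ell_1$ and $\ell_\infty$ norms. We know of no published result that determines the correct power of $\kappa_q$ for $q<2$.

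We consider this question when (1.2) holds on a closed set $C$ that is invariant under (1.1) and contains a solution. Such domains are allowed by the standing assumptions of [3, Section 3]. The main estimate there, [3, Lemma 3.3], compares only two points, so under (1.3) it yields $x_{n+1}-x_n\to0$ on any such set.

Let $1<q<2$ and write $q=2\cos^2\theta$ with $0<\theta<\pi/4$. Let $d\ge1$ be the least integer with $(d+2)\theta\ge\pi/2$, and put
$$\gamma=\gamma(q)=\frac1{q-1}\left(1-\frac{\sin2\theta\,\cos^d\theta}{\sin(d+2)\theta}\right).\tag{1.4}$$
The first two cases are
$$\gamma=\frac1{2q-1}\quad\Big(1<q\le\frac32\Big),\qquad \gamma=\frac{3q-4}{4(q-1)^2}\quad\Big(\frac32<q\le1+\frac1{\sqrt2}\Big).$$
We always have $\gamma<1<1/(q-1)$. We call $q$ *exceptional* if $(d+2)\theta=\pi/2$, that is, if $q=1+\cos(\pi/n)$ for an integer $n\ge3$.

Our results, stated for $\alpha=1$ and up to constants depending on $q$, are as follows.

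1. If $B=0$, then $\sum\|Ax_n\|^q<\infty$ for steps up to $\kappa_q^{-\gamma}$, with a logarithmic loss for exceptional $q$ (Theorem 3.2). The iterates converge weakly if $C$ is convex and $X$ is uniformly convex (Theorem 3.3).
2. If $B=0$, the iteration can cycle at a step of order $\kappa_q^{-\gamma}$ (Theorem 3.6).
3. If $B$ generates a plane rotation, the iteration can cycle at a step of order $\kappa_q^{-1/(q-1)}$ (Theorem 3.7).

Thus, on closed invariant sets, the backward operator is responsible for the exponent in (1.3), even though its resolvent is nonexpansive.

Theorems 3.6 and 3.7 of [3] are stated for $C=X$, with variable steps and errors. Our convergence theorem includes $C=X$, but treats only the exact iteration with a constant step and $B=0$. Our examples are constructed to satisfy (1.2) on a finite set. They limit every argument that uses (1.2) only at the iterates and a solution, but they do not establish optimality for $C=X$.

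The convergence proof does not use nonexpansivity of $I-rA$. It compares the orbit with all of its time shifts and estimates the accumulated error by coarsening partitions, as in Young's theory of integration [11]. Finitely many repetitions of this estimate produce (1.4). The examples are cycles built from roots of unity, a device used for the heavy-ball method by Goujaud, Taylor, and Dieuleveut [12]. Here there are $d+1$ separated frequency bands and a norm adapted to them.

Section 2 contains the geometric tools and the algebra behind (1.4). Section 3 proves convergence and constructs the cycles. Section 4 gives applications to strict pseudocontractions and Lebesgue spaces.

## 2. Preliminaries

All spaces are real. We fix $q\in(1,2)$ and set
$$\beta=q-1,\qquad q'=q/\beta,\qquad \sigma=2/q-1.$$
We write $a\lesssim b$ if $a\le cb$ for a constant $c$ depending only on $q$, and $a\asymp b$ if also $b\lesssim a$. Let $\mathbb D=\{1,2,4,\dots\}$. For $\kappa\ge1$, put $\ell(\kappa)=1+\log\kappa$ if $q$ is exceptional, and $\ell(\kappa)=1$ otherwise.

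In a smooth space $X$, the mapping $J$ is the derivative of $\|\cdot\|^q/q$, and $\|Jx\|=\|x\|^\beta$.

**Lemma 2.1** (see Xu [4]). *A smooth space $X$ is $q$-uniformly smooth if and only if there is a constant $\kappa$ such that*
$$\|x+y\|^q\le\|x\|^q+q\langle Jx,y\rangle+\kappa\|y\|^q,\qquad x,y\in X.\tag{2.1}$$

The least such constant is $\kappa_q(X)\ge1$. Hilbert spaces satisfy (2.1) with a common constant $h_q$. Adding coordinatewise shows that weighted $\ell_q$-sums of Hilbert spaces satisfy it with the same constant.

The next lemma is a standard dual form of (2.1), analogous to the Baillon–Haddad inequality [13].

**Lemma 2.2.** *If (2.1) holds, then*
$$\|Jx-Jy\|^{q'}\le q'\kappa^{q'-1}\langle Jx-Jy,x-y\rangle.$$

*Proof.* The convex function $F=\|\cdot\|^q/q-\langle Jx,\cdot\rangle$ is minimal at $x$. Hence, for all $h\in X$,
$$F(x)\le F(y)+\langle Jy-Jx,h\rangle+\frac\kappa q\|h\|^q.$$
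Minimizing over $h$ gives $\kappa^{1-q'}\|Jy-Jx\|^{q'}/q'\le F(y)-F(x)$. By convexity, the right side is at most $\langle Jy-Jx,y-x\rangle$. □

**Lemma 2.3.** *Let $j(x)$ be the derivative of a smooth norm at $x\ne0$. If*
$$\|x+y\|\le\|x\|+\langle j(x),y\rangle+L\|y\|^q/\|x\|^\beta\qquad(x\neq0,\ y\in X),$$
*then $\kappa_q(X)\le qL+h_q$.*

*Proof.* Inequality (2.1) on the real line gives
$$\|x+y\|^q\le\|x\|^q+q\|x\|^\beta(\|x+y\|-\|x\|)+h_q\|y\|^q.$$
Now use the hypothesis and $Jx=\|x\|^\beta j(x)$. □

**Lemma 2.4** (see Reich [14], or [3, Lemmas 2.3 and 3.5]). *Let $C$ be a closed convex subset of a uniformly convex and uniformly smooth space. Let $R:C\to C$ be nonexpansive with a fixed point. If $y\in C$ and $R^{n+1}y-R^ny\to0$, then $R^ny$ converges weakly to a fixed point of $R$.*

Both the convergence proof and the main example are governed by the following numbers. Put
$$e_j=\frac{\sin(j+2)\theta}{\sin2\theta\,\cos^j\theta}\qquad(-1\le j\le d+1).$$
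They are positive, with $e_{-1}=1/2$ and $e_0=1$. For $j\ge0$ define
$$w_j=e_j-1,\qquad s_j=\frac{e_j}{e_{j-1}}-1,\qquad t_0=0,\qquad t_{j+1}=t_j+e_j.$$
With this notation, $\gamma=w_d/(\beta e_d)$.

**Lemma 2.5.** *For $0\le j<d$ we have $w_{j+1}>w_j$ and*
$$qw_{j+1}=\beta+qw_j-(2-q)t_j=\beta t_{j+1}+w_j-t_j,\tag{2.2}$$
$$s_{j+1}=\frac{s_j-\sigma}{1+s_j},\qquad w_{j+1}-w_j=s_{j+1}(t_{j+1}-t_j).\tag{2.3}$$
*Moreover,*
$$1=s_0>\dots>s_{d-1}>\sigma\ge s_d>0,\tag{2.4}$$
*and $s_d=\sigma$ only for exceptional $q$. Finally, $w_j\ge s_jt_j$ for $0\le j\le d$, and $\gamma<1$.*

*Proof.* The addition formulas give
$$e_{j+1}=2e_j-\frac2q e_{j-1},\qquad e_{j+1}-e_j=\frac{\cos(j+2)\theta}{2\cos^{j+2}\theta}.$$
The recurrence proves the first equality in (2.2) by induction. The second follows from $t_{j+1}=t_j+w_j+1$.

The recurrence also gives the first formula in (2.3), including for $j=d$. The second formula follows from the definitions. By the choice of $d$, we have $s_1,\dots,s_d>0\ge s_{d+1}$, with equality exactly for exceptional $q$. This proves (2.4). Summing the second formula in (2.3) gives $s_jt_j\le w_j\le s_1t_j$.

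If $d=1$, then $\gamma=1/(2q-1)<1$. If $d\ge2$, then $q>3/2$. Since $s_1=\beta/q$, formula (2.2) gives
$$qw_d\le\beta+(2q-3)t_{d-1}.$$
Also $w_d>w_{d-1}$ gives $(2-q)t_{d-1}<\beta$. Hence $e_d<1/(q(2-q))$, and so $\gamma<q-1$. □

## 3. Step Sizes for Accretive Operators

Replacing $A,B,r$ by $\alpha^{1/\beta}A$, $\alpha^{1/\beta}B$, $\alpha^{-1/\beta}r$ leaves (1.1) unchanged and turns $\alpha$ into $1$. All proofs in this section use this normalization. Then (1.2) implies that $A$ is $1$-Lipschitz on $C$.

For a finite sequence $h=(h_0,\dots,h_{N-1})$ in $X$, write
$$\|h\|_q=\Big(\sum_n\|h_n\|^q\Big)^{1/q},\qquad \omega_h(k)=\max_{1\le m\le k}\Big(\sum_{0\le n<N-m}\|h_{n+m}-h_n\|^q\Big)^{1/q}.$$
Empty sums are zero. The following lemma replaces the one-step estimate behind (1.3).

**Lemma 3.1.** *There is $r_q>0$, depending only on $q$, with the following property. Let $X$ satisfy (2.1) and let $0<r\le r_q$. Suppose that $g_0,\dots,g_N\in X$ and $h_n=g_{n+1}-g_n$ satisfy*
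$$\langle Jg_n,h_n\rangle\le-r^{-\beta}\|h_n\|^q,\qquad0\le n<N.\tag{3.1}$$
*Then, for every $K\in\mathbb D$,*
$$r^{-\beta}\|h\|_q^q\lesssim\|g_0\|^q+\kappa\Big(\sum_{k\in\mathbb D,\ k<K}k^{-\sigma}\omega_h(4k)\Big)^q+K^{-1/q}\omega_h(4K)\Big(\sum_{0<iK<N}\|g_{iK}\|^q\Big)^{1/q'}.\tag{3.2}$$

*Proof.* Put $f_n=Jg_{n+1}-Jg_n$. For $k\in\mathbb D$, partition $\{0,\dots,N-1\}$ into consecutive blocks, starting a new block at each multiple of $k$ in $[k,N-k]$. These partitions are nested. If $k\le N$, all blocks have length in $[k,2k)$. If $2k>N$, there is only one block.

Let $E_k$ replace a sequence by its averages on these blocks, and set
$$\Gamma_k=\sum_n\langle(E_kf)_n,(E_kh)_n\rangle=\sum_{\text{blocks }[a,b)}\frac{\langle Jg_b-Jg_a,g_b-g_a\rangle}{b-a}\ge0.$$
Convexity gives $\|g_{n+1}\|^q-\|g_n\|^q\le q\langle Jg_{n+1},h_n\rangle$. Summing and using (3.1), we obtain
$$r^{-\beta}\|h\|_q^q+\frac1q\|g_N\|^q\le\frac1q\|g_0\|^q+\Gamma_1.\tag{3.3}$$

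We first compare $\Gamma_k$ with $\Gamma_{2k}$. They are equal if $2k>N$, so suppose $2k\le N$. Since the partitions are nested,
$$\Gamma_k-\Gamma_{2k}=\sum_n\langle(E_kf)_n,h_n-(E_{2k}h)_n\rangle.$$
Jensen's inequality on each block gives $\|h-E_{2k}h\|_q^q\le4\omega_h(4k)^q$. By Lemma 2.2 and $q'>2$,
$$\sum_n\|(E_kf)_n\|^{q'}=\sum_{[a,b)}(b-a)^{1-q'}\|Jg_b-Jg_a\|^{q'}\le q'\kappa^{q'-1}k^{2-q'}\Gamma_k.$$
Hölder's inequality therefore gives
$$\Gamma_k\le\Gamma_{2k}+b_k\Gamma_k^{1/q'},\qquad 0\le b_k\lesssim\kappa^{1/q}k^{-\sigma}\omega_h(4k).$$
It follows that $\Gamma_k^{1/q}\le\Gamma_{2k}^{1/q}+b_k$. Indeed, this is trivial if $\Gamma_k\le\Gamma_{2k}$, and otherwise we divide by $\Gamma_k^{1/q'}$. Consequently,
$$\Gamma_1\le2\Gamma_K+2\Big(\sum_{k\in\mathbb D,\ k<K}b_k\Big)^q.\tag{3.4}$$

It remains to estimate $\Gamma_K$. Let $\bar h_1,\dots,\bar h_P$ be the averages of $h$ on the blocks of the $K$th partition. Summation by parts gives
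$$\Gamma_K=\langle Jg_N,\bar h_P\rangle-\langle Jg_0,\bar h_1\rangle+\sum_{i=1}^{P-1}\langle Jg_{iK},\bar h_i-\bar h_{i+1}\rangle.$$
Each average has norm at most $\|h\|_q$. Indices in adjacent blocks differ by less than $4K$, so Jensen's inequality gives
$$\sum_i\|\bar h_i-\bar h_{i+1}\|^q\le4K^{-1}\omega_h(4K)^q.$$
By Hölder's inequality, the last sum in $\Gamma_K$ is bounded by a constant times the last term of (3.2). Finally, Young's inequality gives
$$2\|h\|_q\big(\|g_N\|^\beta+\|g_0\|^\beta\big)\le\frac1q\|g_N\|^q+\frac1q\|g_0\|^q+c\|h\|_q^q$$
with $c=c(q)$. Insert these estimates and (3.4) in (3.3). Choosing $r_q$ with $r_q^{-\beta}\ge2c$ yields (3.2). □

### 3.1. Convergence

**Theorem 3.2.** *For $1<q<2$ there is $c_1=c_1(q)\in(0,1/2]$ with the following property. Let $X$ satisfy (2.1), let $C\subset X$, and let $A:C\to X$ be $\alpha$-isa of order $q$ with a zero in $C$. Suppose that*
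$$0<r\le c_1\,\alpha^{1/(q-1)}\,\frac{\kappa^{-\gamma}}{\ell(\kappa)}.\tag{3.5}$$
*Then every sequence in $C$ with $x_{n+1}=x_n-rAx_n$ satisfies $\sum_n\|Ax_n\|^q<\infty$. Moreover, $\lim_n\|x_n-z\|$ exists for each zero $z$ of $A$.*

*Proof.* Let $Az=0$ and put $\lambda=r\kappa^{1/\beta}$. By (2.1),
$$\|x_{n+1}-z\|^q\le\|x_n-z\|^q-r(q-\lambda^\beta)\|Ax_n\|^q.\tag{3.6}$$
This proves the theorem when $\lambda\le1$. In general it shows that the second assertion follows from the first. We therefore assume $\lambda>1$, and we take $c_1\le r_q$.

For $0\le j\le d$, define
$$k_j=\lambda^{t_j},\qquad F_j(k)=r\lambda^{w_j}(k/k_j)^{s_j}.$$
Each $F_j$ increases to infinity. Choose $m_0$ so that $F_j(m)\ge2$ for all $m>m_0$ and all $j$. Then choose $V_0>0$ so that
$$r^\beta\|x_m-x_0\|^q\le(F_j(m)V_0)^q\qquad(1\le m\le m_0,\ 0\le j\le d).\tag{3.7}$$

Fix $N\geq1$, and let $v=(v_0,\dots,v_{N-1})$ with $v_n=x_{n+1}-x_n$. Put $V=\max\{V_0,\|v\|_q\}$. Note that $V_0$ does not depend on $N$. We claim that
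$$\omega_v(k)\lesssim F_j(k)V\qquad(k\ge1,\ 0\le j\le d).\tag{3.8}$$

Since $A$ is $1$-Lipschitz, $\|v_{n+1}-v_n\|\le r\|v_n\|$. Thus $\omega_v(k)\le rkV$, which is (3.8) for $j=0$.

Assume (3.8) for some $j<d$. For $1\le m<N$, put
$$g_n=x_{n+m}-x_n\quad(0\le n\le N-m),\qquad h_n=g_{n+1}-g_n=v_{n+m}-v_n.$$
It suffices to prove $\|h\|_q\lesssim F_{j+1}(m)V$. This is immediate for $m>m_0$, so let $m\le m_0$.

The sequence $g$ satisfies (3.1) by (1.2), and $\omega_h\le2\omega_v$. Also,
$$\|g_n\|^q\le m^\beta\sum_{l=n}^{n+m-1}\|v_l\|^q.$$
If $K\le m$, each index $l$ belongs to at most $2m/K$ of the intervals $[iK,iK+m)$. Hence $\sum_i\|g_{iK}\|^q\le2m^qV^q/K$. Lemma 3.1 now gives, for $K\in\mathbb D$ with $K\le m$,
$$\|h\|_q^q\lesssim r^\beta\|g_0\|^q+\left[\lambda^\beta\Big(\sum_{k\in\mathbb D,\ k<K}k^{-\sigma}F_j(k)\Big)^q+(rm)^\beta\frac{F_j(K)}K\right]V^q.\tag{3.9}$$

To balance the two terms in brackets, set
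$$\xi=(m/k_{j+1})^{1/(1+s_j)},\qquad K_*=k_j\xi.$$
By Lemma 2.5, $K_*^{1+s_j}=m\lambda^{s_jt_j-e_j}\le m$, so $K_*\le m$. If $K_*\ge1$, take $K\in\mathbb D\cap(K_*/2,K_*]$. Otherwise take $K=1$, in which case the sum in (3.9) is empty.

Since $\sigma<s_j\le1$, in either case the bracket is at most a constant times
$$\lambda^\beta\big(K_*^{-\sigma}F_j(K_*)\big)^q+(rm)^\beta\frac{F_j(K_*)}{K_*}.$$
By (2.2) and (2.3), both terms equal
$$r^q\lambda^{qw_{j+1}}\xi^{q(s_j-\sigma)}=F_{j+1}(m)^q.$$
Together with (3.7), this completes the induction and proves (3.8).

Now apply Lemma 3.1 to $g_n=x_n-z$ with $K>N$. We get
$$\|v\|_q\lesssim r^{\beta/q}\|x_0-z\|+\Sigma,\qquad \Sigma=\lambda^{\beta/q}\sum_{k\in\mathbb D}k^{-\sigma}\omega_v(4k).\tag{3.10}$$
For both $j=d-1$ and $j=d$, formulas (2.2) and (2.3) give
$$\lambda^{\beta/q}k^{-\sigma}F_j(k)=r\lambda^{w_d}(k/k_{d-1})^{s_j-\sigma}.$$
Furthermore, (3.5) gives
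$$r\lambda^{w_d}=(r\kappa^\gamma)^{e_d}\le c_1/\ell(\kappa).$$

If $q$ is not exceptional, use (3.8) with $j=d-1$ for $k\le k_{d-1}$, and with $j=d$ for $k>k_{d-1}$. Both series are geometric by (2.4). Thus $\Sigma\lesssim c_1V$.

If $q$ is exceptional, then $s_d=\sigma$, and each term of $\Sigma$ is $\lesssim c_1V/\ell(\kappa)$. The term with index $k$ is also at most $2\kappa^{1/q}k^{-\sigma}V$. Given $\eta>0$, use the first bound for the first $O_{q,\eta}(1+\log\kappa)$ terms and the second for the rest. This yields $\Sigma\le(c(q,\eta)c_1+\eta)V$.

In both cases, choosing $c_1(q)$ small enough turns (3.10) into
$$\|v\|_q\le c(q)r^{\beta/q}\|x_0-z\|+\tfrac12\max\{V_0,\|v\|_q\}.$$
Thus $\|v\|_q$ is bounded independently of $N$. Since $v_n=-rAx_n$, the theorem follows. □

To pass to weak convergence, we show that the sequence is an almost-orbit of a resolvent. This way of transferring convergence goes back to Passty [2] and Miyadera and Kobayasi [15]; see also [9].

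**Theorem 3.3.** *In the setting of Theorem 3.2, assume that $C$ is closed and $(I-rA)(C)\subset C$.*

(i) *If bounded subsets of $C$ are relatively compact, then $x_n$ converges in norm to a zero of $A$.*

(ii) *If $C$ is convex and $X$ is uniformly convex, then $x_n$ converges weakly to a zero of $A$.*

*Proof.* In (i), the sequence has a cluster point $z\in C$, and $Az=0$. Since $\lim\|x_n-z\|$ exists, it is zero.

For (ii), fix $x\in C$. The mapping $y\mapsto(x+y-rAy)/2$ is a contraction of $C$ into itself, because $r<1$. Its fixed point $Rx$ satisfies $Rx+rARx=x$. By accretivity, $R$ is nonexpansive, and its fixed points are the zeros of $A$. If $Az=0$, convexity and (1.2) give
$$\|Rx-z\|^q+qr\|ARx\|^q\le\|x-z\|^q.$$
Hence every orbit of $R$ is asymptotically regular. By Lemma 2.4, it converges weakly to a zero.

Fix $N$ and put $y_n=R^{n-N}x_N$ for $n\ge N$. With $h=y_{n+1}-x_n$, we have
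$$y_{n+1}-x_{n+1}=h+rAx_n,\qquad y_n-x_n=h+rAy_{n+1}.$$
Using (2.1), accretivity, and convexity in turn,
$$\begin{aligned}\|y_{n+1}-x_{n+1}\|^q&\le\|h\|^q+qr\langle Jh,Ax_n\rangle+\kappa r^q\|Ax_n\|^q\\&\le\|h\|^q+qr\langle Jh,Ay_{n+1}\rangle+\kappa r^q\|Ax_n\|^q\\&\le\|y_n-x_n\|^q+\kappa r^q\|Ax_n\|^q.\end{aligned}$$
Let $z_N$ be the weak limit of $y_n$. Every weak cluster point of the bounded sequence $x_n$ lies within
$$\Big(\kappa r^q\sum_{n\ge N}\|Ax_n\|^q\Big)^{1/q}$$
of $z_N$. This quantity tends to zero. Thus the cluster point is unique, and it is a norm limit of zeros of $A$. □

### 3.2. Periodic Orbits

In both examples the iteration acts as an isometry of finite order. We regard $\mathbb C^M$ as a real Euclidean space, with norm $|\cdot|$ and inner product $(\cdot,\cdot)$.

For integers $1\le M\le N/4$, let $U_{M,N}$ be the diagonal operator on $\mathbb C^M$ with entries $\exp(2\pi il/N)$, $M\le l<2M$.

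**Lemma 3.4.** *Let $U=U_{M,N}$, and let $y\in\mathbb C^M$ have equal coordinates. For $g\in\mathbb C^M$ and $1\le m\le N/2$,*
$$|g-Ug|\asymp\frac MN|g|,\qquad |U^my-y|\asymp\min\Big\{1,\frac{mM}N\Big\}|y|.$$

*Proof.* The first assertion and the upper bound in the second follow from
$$2\varphi/\pi\le|1-\exp(i\varphi)|\le\varphi\qquad(0\le\varphi\le\pi).$$
So does the lower bound when $M=1$.

For $M\ge2$, put $\varphi=2\pi m/N$ and $a(l)=|1-\exp(il\varphi)|$. Let $b=\lfloor\min\{M/2,\pi/\varphi\}\rfloor\ge1$. Square the inequality $a(b)\le a(l)+a(l+b)$ and sum over $M\le l<2M-b$. This gives
$$\frac1M\sum_{l=M}^{2M-1}a(l)^2\ge\frac{a(b)^2}8.$$
Finally, $a(b)\ge2b\varphi/\pi\gtrsim\min\{1,M\varphi\}$. □

The norm we use is a smoothed $\ell_1$-sum. Let $X=H_0\oplus\dots\oplus H_b$, where $1\le b\le d$ and the $H_j$ are finite-dimensional Euclidean spaces. Write $x^j$ for the $j$th component of $x$. For $0<\varepsilon\le1$, define
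$$\nu_j(x)=\Big(|x^j|^q+\varepsilon^q\sum_i|x^i|^q\Big)^{1/q},\qquad\|x\|=\sum_j\nu_j(x).\tag{3.11}$$

**Lemma 3.5.** *The norm (3.11) is uniformly convex and satisfies $\|x\|\asymp\sum_j|x^j|$. There is $\kappa_0=\kappa_0(q)$ such that $\kappa_q(X)\le\kappa_0\varepsilon^{-\beta}$. Moreover,*
$$\langle Jx,y\rangle=\sum_{j:\,x^j\ne0}\mu_j(x)\frac{(x^j,y^j)}{|x^j|},\qquad \min\{\|x\|,|x^j|/\varepsilon\}^\beta\lesssim\mu_j(x)\lesssim\|x\|^\beta.\tag{3.12}$$

*Proof.* The norm equivalence is immediate. Each $\nu_j$ is strictly convex, so their sum is strictly convex. In finite dimension this implies uniform convexity.

Each $\nu_j$ satisfies (2.1) with constant $h_q$. By concavity of $t^{1/q}$, for $x\ne0$,
$$\nu_j(x+y)\le\nu_j(x)+\langle\nu_j'(x),y\rangle+\frac{h_q}q\frac{\nu_j(y)^q}{\nu_j(x)^\beta}.$$
Since $\varepsilon\|x\|\lesssim\nu_j(x)\le\|x\|$, summing and applying Lemma 2.3 bounds $\kappa_q(X)$.

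Differentiation gives the formula in (3.12), with
$$\mu_j(x)=\|x\|^\beta|x^j|^\beta\Big(\nu_j(x)^{-\beta}+\varepsilon^q\sum_i\nu_i(x)^{-\beta}\Big).$$
The bounds follow from $|x^j|\le\nu_j(x)\le|x^j|+\varepsilon\|x\|$ and $\nu_i(x)\ge\varepsilon|x^j|$. □

We will combine (3.12) with the identity
$$(g,g-Ug)=\tfrac12|g-Ug|^2,\tag{3.13}$$
valid for every Euclidean linear isometry $U$.

**Theorem 3.6.** *For $1<q<2$ there is $c_2=c_2(q)$ with the following property. Let $\kappa\ge\kappa_0$, $\alpha>0$, and*
$$r\ge c_2\,\alpha^{1/(q-1)}\kappa^{-\gamma}.$$
*Then there are a finite-dimensional uniformly convex space $X$ with $\kappa_q(X)\le\kappa$, a finite set $C\ni0$, and a linear accretive operator $A$ on $X$, such that:*

(i) *$A$ is $\alpha$-isa of order $q$ on $C$;*

(ii) *$I-rA$ permutes $C\setminus\{0\}$ in a single cycle of length at least four.*

*Proof.* Choose $\varepsilon$ with $\kappa_0\varepsilon^{-\beta}=\kappa$, and put
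$$\lambda=\varepsilon^{-1/e_d}\ge1,\qquad k_j=\lambda^{t_j},\qquad M_j=\lfloor k_d/k_j\rfloor,\qquad N=4M_0.$$
Then $M_j/N\asymp1/k_j$ for $0\le j\le d$. Give $X=\bigoplus_{j=0}^d\mathbb C^{M_j}$ the norm (3.11), and let $U=\bigoplus_jU_{M_j,N}$.

Choose $y\in X$ so that each $y^j$ has equal coordinates and $|y^j|=k_j\lambda^{w_j}$. Set
$$C=\{0\}\cup\{U^ny:0\le n<N\},\qquad A=(I-U)/r.$$
The operator $U$ is an isometry, so $A$ is accretive. Since $M_d=1$, the orbit of $y$ has exactly $N$ points. This proves (ii).

Up to sign, a nonzero difference $g$ of two points of $C$ is either $U^n(U^my-y)$ with $1\le m\le N/2$, or $U^ny$. In the latter case put $m=k_d$. With $\xi_j=\min\{1,m/k_j\}$, Lemma 3.4 gives in both cases
$$|g^j|\asymp k_j\lambda^{w_j}\xi_j,\qquad |(g-Ug)^j|\asymp\lambda^{w_j}\xi_j.\tag{3.14}$$
Here $1=\xi_0\ge\dots\ge\xi_d$. Since $m\le2k_d$, for $j<d$ we have
$$\|g\|\gtrsim\lambda^{w_d}m\ge\lambda^{w_d}k_{j+1}\xi_{j+1},\qquad \frac{|g^j|}\varepsilon\asymp\lambda^{w_d}k_{j+1}\xi_j.$$

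By (3.13), every term in the expansion (3.12) of $\langle Jg,g-Ug\rangle$ is nonnegative. For $j<d$, the $j$th term is at least a constant times
$$\big(\lambda^{w_d}k_{j+1}\xi_{j+1}\big)^\beta\lambda^{w_j-t_j}\xi_j.\tag{3.15}$$
By (2.2), this equals
$$\lambda^{\beta w_d}\lambda^{qw_{j+1}}\xi_{j+1}^\beta\xi_j\ \ge\ \lambda^{\beta w_d}\big(\lambda^{w_{j+1}}\xi_{j+1}\big)^q.$$
Thus the $j$th term controls the $(j+1)$st component of $g-Ug$. The zeroth term also controls the zeroth component: since $k_1\xi_1\ge1$, expression (3.15) with $j=0$ is at least $\lambda^{\beta w_d}$.

Using (3.14), we conclude that
$$\langle Jg,g-Ug\rangle\gtrsim\lambda^{\beta w_d}\|g-Ug\|^q.$$
Condition (1.2) with $\alpha=1$ is the same inequality with coefficient $r^{-\beta}$. It therefore holds whenever $r$ exceeds a suitable constant times
$$\lambda^{-w_d}=\varepsilon^{\beta\gamma}\asymp\kappa^{-\gamma}.\qquad\square$$

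The example needs intermediate frequency bands because $A$ produces all of the motion. A backward operator can take over the slow rotation, and then two bands suffice at a much smaller step.

**Theorem 3.7.** *For $1<q<2$ there is $c_3=c_3(q)$ with the following property. Let $\kappa\ge\kappa_0$, $\alpha>0$, and*
$$r\ge c_3(\alpha/\kappa)^{1/(q-1)}.$$
*Then there are a finite-dimensional uniformly convex space $X$ with $\kappa_q(X)\le\kappa$, a finite set $C\ni0$, and linear operators $A,B$ on $X$, such that:*

(i) *$A$ is $\alpha$-isa of order $q$ on $C$, and $B$ is $m$-accretive on $X$;*

(ii) *$(I+rB)^{-1}(I-rA)$ permutes $C\setminus\{0\}$ in a single cycle of length at least eight.*

*Proof.* Again let $\kappa_0\varepsilon^{-\beta}=\kappa$. For a large integer $M\ge2$, put
$$N=4M,\qquad\varphi=2\pi/N,\qquad\delta=1/\cos\varphi-1\lesssim N^{-2}.$$
Give $X=\mathbb C^M\oplus\mathbb C$ the norm (3.11), and define
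$$rAx=\big(x^0-U_{M,N}x^0,\ -\delta x^1\big),\qquad rBx=\big(0,\ -i(\tan\varphi)x^1\big).$$
By (3.12), $\langle Jx,Bx\rangle=0$. Also $I+tB$ is invertible for all $t>0$, so $B$ is $m$-accretive. Direct calculation gives
$$(I+rB)^{-1}(I-rA)=U_{M,N}\oplus U_{1,N}=:U.$$

Choose $y$ so that $y^0$ has equal coordinates, $|y^0|=1$, and $|y^1|=N/\varepsilon$. Let $C$ consist of zero and the orbit of $y$ under $U$. Then (ii) holds.

By Lemma 3.4, every nonzero difference $g$ of points of $C$ satisfies
$$|g^0|\asymp|g^0-U_{M,N}g^0|\asymp1,\qquad 1/\varepsilon\lesssim\|g\|\lesssim N/\varepsilon.$$
Hence (3.12) and (3.13) give, with positive constants $c,c'$ depending only on $q$,
$$\langle Jg,rAg\rangle\ge c\,\varepsilon^{-\beta}-c'N^{q-2}\varepsilon^{-q},\qquad \|rAg\|\lesssim1+\frac1{N\varepsilon}.$$
Since $q<2$, we can choose $N$ so large that
$$\langle Jg,rAg\rangle\gtrsim\varepsilon^{-\beta}\|rAg\|^q$$
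for all such $g$. Thus (1.2) holds whenever $r$ exceeds a suitable constant times $\varepsilon\asymp\kappa^{-1/\beta}$. □

*Remark 3.8.* Letting $\kappa\to\infty$ in Theorem 3.6 shows that the exponent $\gamma$ in Theorems 3.2 and 3.3(i) cannot be replaced by a smaller one. Theorem 3.7 shows the same for the exponent $1/(q-1)$ in (1.3), for general $B$ on closed invariant sets. We have not determined whether a logarithmic factor is necessary for exceptional $q$.

## 4. Applications

### 4.1. Fixed Points of Strict Pseudocontractions

A mapping $T:C\to C$ is an $\alpha$-strict pseudocontraction of order $q$ if $I-T$ satisfies (1.2). The usual range for its Mann parameter is bounded by $\min\{1,(\alpha q/\kappa_q)^{1/(q-1)}\}$; see [6]. For a constant parameter and large $\kappa_q$, we obtain a range of larger order.

**Corollary 4.1.** *Let $1<q<2$, and let $C$ be a closed convex subset of a uniformly convex and $q$-uniformly smooth space $X$. Let $T:C\to C$ be an $\alpha$-strict pseudocontraction of order $q$ with a fixed point. If $r\le1$ satisfies (3.5) with $\kappa=\kappa_q(X)$, then for every $x_0\in C$ the sequence*
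$$x_{n+1}=(1-r)x_n+rTx_n$$
*converges weakly to a fixed point of $T$.*

*Proof.* Apply Theorem 3.3(ii) to $A=I-T$. Convexity and $r\le1$ give $(I-rA)(C)\subset C$. □

### 4.2. Lebesgue Spaces

**Corollary 4.2.** *Let $1<q<2\le p<\infty$. There is $c>0$, depending only on $q$, with the following property. If $A:L^p\to L^p$ is $\alpha$-isa of order $q$ and has a zero, then $x_{n+1}=x_n-rAx_n$ converges weakly to a zero whenever*
$$0<r\le c\,\alpha^{1/(q-1)}\,\frac{p^{-(q-1)\gamma}}{\ell(p)}.$$

*Proof.* The $2$-uniform smoothness coefficient of $L^p$ is at most $p-1$ [4]. Together with the triangle inequality, this gives
$$\|x+y\|-\|x\|-\langle j(x),y\rangle\le\min\Big\{2\|y\|,\ \frac{p\|y\|^2}{\|x\|}\Big\}\le\frac{2p^\beta\|y\|^q}{\|x\|^\beta}.$$
By Lemma 2.3, $\kappa_q(L^p)\lesssim p^\beta$. Apply Theorem 3.3(ii). □

*Remark 4.3.* In dimension at least two, testing (2.1) with $x=(1,1)$ and $y=(1/p,-1/p)$ gives $\kappa_q(L^p)\gtrsim p^{q-1}$. Thus, for $\alpha=1$, condition (1.3) permits only steps of order $1/p$. For $q=4/3$, for example, Corollary 4.2 permits steps of order $p^{-1/5}$.
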